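\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Rpos}{\mathbb{R}_{\geq 0}}
\newcommand{\Qpos}{\mathbb{Q}_{\geq 0}}
\newcommand{\veps}{\varepsilon}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}

\title{Weighted Trace Distance for Parametric Weighted Kripke Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study when every finite path of one weighted Kripke structure can be matched by a path of another that shows the same observations, up to stuttering, and accumulates nearly the same weight. The relative deviation needed for this is a linear-time counterpart of the weighted branching simulation distance. Whether it is zero is undecidable. We prove that, with one non-negative weight per transition, parameter synthesis is nevertheless possible up to any positive margin. Given $\veps\geq0$ and $\delta>0$, one can compute a semialgebraic set that contains every parameter valuation with distance at most $\veps$ and none with distance above $\veps+\delta$. Both systems may be nondeterministic and parametric, cycles are arbitrary, and the parameters are unbounded. The restriction to one weight is necessary: with two weights and no parameters, no algorithm separates distance $0$ from distance above $\veps$, for any fixed $\veps\in[0,1)$.
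\end{abstract}

\section{Introduction}
Models of embedded systems attach time, energy or cost to their transitions, and an implementation rarely agrees exactly with its specification on these quantities. Behavioral distances measure the disagreement \cite{AFS,TFL}. Linear distances compare the executions of two systems. Branching distances compare the systems move by move, and serve as upper bounds that are usually easier to compute.

Often some of the quantities are still to be chosen, which has led to parametric timed \cite{AHV} and weighted \cite{CHM} models. Foshammer, Larsen and Mariegaard \cite{FLM} combine parameters with a branching distance. They match a transition by a stuttering sequence whose accumulated weight lies within a \emph{relative} deviation of it, on either side. They ask whether a good parameter valuation exists, how to describe the good valuations, and how to find a best one. Their algorithm applies when only the simulating system is parametric and each of its cycles carries a positive constant weight.

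In this paper we address the same three questions for whole executions. Consider the processes
\[
s\to_5 s_1\to_1 s_2 \quad\text{and}\quad t\to_p t_1\to_2 t_2,
\]
which pass through the same three distinct observations. Their branching distance is at least $1$ for every $p$, because the second transition costs twice too much. The accumulated weights, however, are $5,6$ against $p,p+2$, and for $p=50/11$ they deviate by only $1/11$. We call the worst deviation that the best matching execution must incur the \emph{weighted trace distance}.

For nondeterministic systems it is undecidable whether this distance is zero, even without parameters \cite{Ibarra,Krob}. Our main result, Theorem~\ref{thm:main}, is that any positive margin removes this obstacle when each transition carries one non-negative weight. Up to that margin, the good valuations form a computable semialgebraic set. Parameters may occur in both systems, and nothing is assumed about cycles. Theorem~\ref{thm:two} shows that with two weights the distance cannot be approximated at all.

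The closest earlier results concern automata that retain only the least or only the greatest weight of a word. Colcombet and Daviaud \cite{CD} compare two min-plus automata up to a factor arbitrarily close to $1$. This is a special case of Theorem~\ref{thm:main}, with no parameters and deviation on one side only. For max-plus automata, the asymptotic growth rate is computable \cite{CDZ} and comparison up to some constant factor is decidable \cite{DPT}. Distances between nondeterministic transducers under additive edit metrics are studied in \cite{FJMS}.

Our problem differs in two respects. First, the extreme weights do not determine the distance: the weight $5$ is badly matched by the set $\{1,9\}$. Second, parameters may have any order of magnitude, so errors cannot be charged to the length of a word. We therefore show that every product of non-negative weight matrices can be replaced by one with a description of bounded size, while all least and greatest weights are preserved up to a small relative error (Theorem~\ref{thm:size}). The bound does not depend on the weights.

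Section~\ref{sec:prelim} defines the distance, and Section~\ref{sec:size} proves the bound on descriptions. Section~\ref{sec:par} solves the parametric problems, Section~\ref{sec:two} treats two weights, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $\mathcal P$ be a finite set of parameters. A \emph{valuation} is a map $v:\mathcal P\to\Rpos$.

\begin{definition}[Parametric Weighted Kripke Structure]
A PWKS is a tuple $(S,AP,\lab,\to)$ with a finite set $S$ of states, a labelling $\lab:S\to2^{AP}$, and a finite relation $\to\ \subseteq S\times(\mathcal P\cup\Qpos)\times S$. It is a WKS if no parameter occurs.
\end{definition}

A \emph{path} $\pi$ is a finite, possibly empty, sequence of consecutive transitions. Its \emph{trace} is the sequence of labels of its states, with consecutive repetitions removed. Its weight $w_v(\pi)$ is the sum of its transition weights under $v$. Two systems are compared within their disjoint union.

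\begin{definition}[Weighted Trace Distance]
Fix states $s,t$ and a valuation $v$. A path $\pi$ from $s$ is an \emph{$\veps$-violation} if no path $\pi'$ from $t$ with the same trace satisfies
\[
(1-\veps)\,w_v(\pi)\leq w_v(\pi')\leq(1+\veps)\,w_v(\pi).
\]
The distance $D_v(s,t)\in[0,\infty]$ is the infimum of the $\veps\geq0$ for which there is no $\veps$-violation. For a WKS we omit $v$.
\end{definition}

If $t$ simulates $s$ with deviation $\veps$ in the sense of \cite{FLM}, concatenating the matching sequences shows that there is no $\veps$-violation. The branching distance is thus an upper bound on $D_v$.

\begin{example}\label{ex:aut}
Let $\mathcal A,\mathcal B$ be finite automata with transition weights in $\mathbb N$. Give their states a blank label, and subdivide each transition by a state labelled with its letter. In each automaton, connect the final states to a sink labelled $\$$. Let a blank state $s$ lead to the initial states of $\mathcal A$. Let a blank state $t$ lead to those of $\mathcal B$ and of a copy of $\mathcal A$ without its sink. All added transitions have weight $0$. Paths from $s$ that avoid the sink are matched exactly in the copy. Hence $D(s,t)$ measures how well the accepting runs of $\mathcal A$ are matched by accepting runs of $\mathcal B$ on the same word.

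Let $f,g$ map a word to its greatest accepting weight in $\mathcal A,\mathcal B$. If $\mathcal B$ is allowed to replace each weight by any smaller natural number, then $D(s,t)=0$ iff $f\leq g$, which is undecidable \cite{Krob,ABK}. If instead $f,g$ are the least weights and the sink of $\mathcal B$ gets a loop of weight $1$, then $D(s,t)\leq\veps$ iff $g\leq(1+\veps)f$. This is the comparison studied in \cite{CD}.
\end{example}

We call a set \emph{definable} if we can compute a first-order formula over $(\mathbb R,+,\cdot,<)$ for it. By Tarski's theorem \cite{Tarski}, such a set is effectively semialgebraic, that is, a Boolean combination of polynomial inequalities. Its emptiness is decidable, and if it is non-empty then an algebraic point in it can be computed.

\section{Relevant Sequences for Weighted Systems}\label{sec:size}
In \cite{FLM}, computability follows from a bound on the length of the relevant sequences. For the trace distance no such bound holds, even approximately.

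\begin{example}
Let $s$ move with weight $1$ into a cycle of two differently labelled states, whose transitions have weight $p$. Let $t$ be a copy of $s$ with $0$ in place of $p$. Then $D_v(s,t)=1$ whenever $v(p)>0$, but paths of length $m$ deviate by at most $m\,v(p)$.
\end{example}

We bound descriptions instead. They use nested repetition, as do Hashiguchi's witnesses for the unboundedness of distance automata \cite{Hash}.

\begin{definition}[Size]
Expressions are built from letters by concatenation $EF$ and powers $E^e$ with integers $e\geq1$. The size of an expression is its number of occurrences of letters and powers; the values of the exponents are not counted. The \emph{size} of a non-empty word is the least size of an expression denoting it.
\end{definition}

Substituting words of size at most $B$ for the letters multiplies the size by at most $B$.

Fix a set $Q$ of $n$ \emph{lanes}. A \emph{weight matrix} is a partial map $Q\times Q\to\Rpos$. A \emph{run} of a sequence $M_1\cdots M_m$ of weight matrices is a sequence of lanes $q_0,\ldots,q_m$ for which all $M_i(q_{i-1},q_i)$ are defined. Its weight is the sum of these entries. The matrices $\min(M_1\cdots M_m)$ and $\max(M_1\cdots M_m)$ give the least and greatest weight of a run from $p$ to $q$, if there is one. Two matrices are \emph{$\lambda$-close} if they have the same domain and each is entrywise at most $\lambda$ times the other.

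Our aim is to rearrange $M_1\cdots M_m$ into a word of bounded size with nearly the same two matrices. We use the following rearrangements.

\begin{definition}[Walk]
An \emph{interval} $I=[a,b]$, with $a<b$, consists of the integer \emph{positions} $a,\ldots,b$. Its \emph{steps} are $a+1,\ldots,b$, where step $i$ leads from position $i-1$ to position $i$. Given a colouring $\chi$ of the positions, a \emph{walk} on $I$ is a word $i_1\cdots i_r$ of steps with $i_1=a+1$, $i_r=b$ and $\chi(i_j)=\chi(i_{j+1}-1)$ for $j<r$. The \emph{straight walk} lists each step once, in order.
\end{definition}

We say that the colours \emph{record} some data when we refine $\chi$ by that data. A walk for a refined colouring is also a walk for $\chi$. Sums over the steps are preserved by a standard cycle decomposition.

\begin{lemma}\label{lem:sum}
Let $I$ have at most $c$ colours, let $g_1,\ldots,g_d$ be non-negative functions on its steps, and let $\eta>0$. There is a walk on which each $g_e$ sums to between $1-\eta$ and $1$ times its sum $G_e$ on the straight walk, and whose size has a bound computable from $c,d,\eta$.
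\end{lemma}
\begin{proof}
We may assume $d\geq1$. Mark the first and last steps, and the at most $cd^2/\eta$ steps $i$ with $g_e(i)>\eta G_e/(cd)$ for some $e$. For each colour of a position other than $a,b$, also mark one step ending at such a position of that colour.

Start from the straight walk. Any $c$ consecutive unmarked steps contain a factor that starts and ends in the same colour. Delete such cycles as long as possible. The remaining walk has at most $c$ steps per marked step.

By Carath\'eodory's theorem for cones, the sum of the vectors $(g_1,\ldots,g_d)$ over all deleted cycles is a non-negative real combination of the vectors of at most $d$ of these cycles. Round the coefficients down. Insert each of these cycles that many times after the step marked for its colour. This adds at most $d(c+1)$ to the size, and the rounding loses at most $dc\cdot\eta G_e/(cd)$ in coordinate $e$.
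\end{proof}

Least and greatest weights are not sums of this kind. We control them through potentials, such as the least weight with which a lane can be reached.

\begin{definition}[Thread]
A \emph{potential} on $I$ is a partial map $\varphi:I\times Q\to\mathbb R$, declared either \emph{lower} or \emph{upper}. A \emph{thread} of a walk is a non-empty factor $i_1\cdots i_r$ of it together with lanes $q_0,\ldots,q_r$, its \emph{nodes}. Its $j$th \emph{move} goes from the value $\varphi(i_j-1,q_{j-1})$ to the value $\varphi(i_j,q_j)$, and both must be defined. The thread is \emph{full} if the factor is the whole walk.

The \emph{cost} of a move from $x$ to $y$ is $\max(y-x,0)$, and costs add along the thread. The \emph{rise} $\Delta$ of the thread is its last value minus its first. For a lower potential, every thread is \emph{admissible} and its \emph{defect} is $\Delta-\text{cost}$. For an upper potential, a thread is admissible if no move decreases the value, and its defect is $\text{cost}-\Delta$.
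\end{definition}

From now on all threads are admissible. In the straight walk their defect is at most $0$. In other walks, a move need not start at the value where the previous one ended. If we cut a thread between two moves, its defect differs from the sum of the two defects by this mismatch.

\begin{definition}[Obligation]
There are two kinds of obligations. Let $0<\delta<1$.
\begin{itemize}
\item A \emph{relative obligation of width $k\geq1$} is a potential with between $1$ and $k$ defined lanes at each position. Let $\ell(i)$ and $h(i)$ be its least and greatest value at $i$. We require $\ell$ to be non-decreasing, and also $h$ if the potential is upper. A walk \emph{meets} it with precision $\delta$ if every full thread has defect at most $\delta\Delta$.

It is \emph{simple} on $[a,b]$ if $h(i)\geq\ell(b)$ for all $i\in[a,b]$. Its \emph{rank} is $2k$.

\item An \emph{absolute obligation of width $k\geq0$} is a total potential with values in $[0,1]$, such that at each position at most $k$ lanes have a value in $(0,1)$. A thread is \emph{inner} if all its values lie in $(0,1)$. Let $\inn_I(p,q)\in[0,\infty]$ be the least cost of a full inner thread from $p$ to $q$ in the straight walk on $I$. A walk \emph{meets} the obligation with precision $\delta$ if
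\begin{enumerate}
\item[(A1)] every thread has defect at most $\delta$, and
\item[(A2)] every full inner thread from $p$ to $q$ costs at least $\min(2,\inn_I(p,q))-\delta$.
\end{enumerate}
It is \emph{simple} on $I$ if $\inn_I(p,q)<2$ for some $p,q$. Its \emph{rank} is $2k+1$.
\end{itemize}
\end{definition}

Thus a relative obligation asks for $\text{cost}\geq(1-\delta)\Delta$ if it is lower, and for $\text{cost}\leq(1+\delta)\Delta$ if it is upper. The straight walk meets every obligation with every precision. An obligation that is met remains met when $\delta$ grows. Obligations restrict to subintervals with the same rank, and simple obligations remain simple.

A colouring is \emph{$\eta$-fine} for an absolute obligation if it records, for each lane, the number $\lfloor\varphi/\eta\rfloor$ and whether the value is $0$, $1$ or neither. All mismatches are then at most $\eta$.

\begin{lemma}\label{lem:basic}
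\begin{enumerate}
\item Split $I$ into consecutive intervals, and take walks on them that meet an obligation with precisions $\delta_1,\ldots,\delta_r$. Their concatenation meets it with precision $\max_j\delta_j$ if it is relative, and $\sum_j\delta_j$ if it is absolute.
\item Let the colouring be $\eta$-fine for an absolute obligation. If all inner threads of a walk have defect at most $\delta$, then (A1) holds with precision $\delta+2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) There is no mismatch where the walks are joined, so costs and rises add. For (A2), use also that full inner threads of the straight walks can be concatenated.

(2) In the upper case, remove the initial moves from $0$ to $0$ and the final moves from $1$ to $1$. In the lower case we may assume $\Delta>0$. End the thread at its first node of value $1$, if any, and then start it at its last node of value $0$, if any. In both cases the defect does not decrease, and only the two end nodes can now have value $0$ or $1$. Cutting off the first and last moves leaves an inner thread or nothing. Single moves have defect at most $0$, and the two cuts contribute at most $2\eta$.
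\end{proof}

Call a finite multiset $\rho$ of ranks \emph{tame} if for all $c$ and all rational $\delta\in(0,1)$ there is a bound $B$ with the following property. Every interval with at most $c$ colours, and with obligations whose ranks form $\rho$, has a walk of size at most $B$ that meets them all with precision $\delta$.

A multiset becomes \emph{smaller} when an element is replaced by finitely many smaller ones. This order is well-founded \cite{DM}. In the next two proofs, ``bounded'' means bounded in terms of $n,\rho,c,\delta$.

\begin{lemma}\label{lem:simple}
Suppose that all multisets smaller than $\rho$ are tame. Then the required bounds exist for $\rho$ on those intervals where at least one obligation is simple.
\end{lemma}
\begin{proof}
Let $\varphi$ be simple on $I=[a,b]$ and have width $k$. We replace it by boundedly many obligations of smaller rank.

\emph{Relative case.} Put $\theta=\ell(b)$. Every position has a value at most $\theta$ and a value at least $\theta$. For each value $\alpha$ at $a$ and each value $\beta>\alpha$ at $b$, split $[\alpha,\beta]$ into at most two \emph{bands}, each lying on one side of $\theta$. For each band, clamp $\varphi$ to the band, rescale it to $[0,1]$, and give undefined lanes the value $0$. This is an absolute obligation of width $k-1$, which we declare lower or upper like $\varphi$. Replace $\varphi$ by these at most $2n^2$ obligations. Let the colours record how the value of each lane compares with each value at $a$ and at $b$. Take a walk of bounded size with precision $\delta$.

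Consider a full thread for $\varphi$ from value $\alpha$ to value $\beta$. If $\alpha<\beta$, it has rise $1$ in each band of $[\alpha,\beta]$. By (A1), its cost after clamping to $[\alpha,\beta]$ is at least $(1-\delta)(\beta-\alpha)$ in the lower case, and at most $(1+\delta)(\beta-\alpha)$ in the upper case. In the lower case, clamping does not increase the cost, and $\alpha\geq\beta$ is trivial. In the upper case, admissibility and the recorded comparisons keep all values in $[\alpha,\beta]$. So $\alpha\leq\beta$, clamping changes nothing, and the cost is $0$ if $\alpha=\beta$. Hence $\varphi$ is met.

\emph{Absolute case.} Put $\eta=\delta/21$ and make the colouring $\eta$-fine for $\varphi$. The straight walk has a full inner thread $\gamma$ of cost below $2$, so $k\geq1$. The values of $\gamma$ have total variation below $5$. Cut $I$ greedily into at most $r=\lceil10/\eta\rceil+2$ \emph{pieces}, each of which is a single step or carries variation at most $\eta$. On a single step use the straight walk. On any other piece $J$, replace $\varphi$ by the following obligations, in which all threads refer to the straight walk on $J$.
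\begin{enumerate}
\item[(a)] The potential $\varphi$ with the values on $\gamma$ changed to $0$. This is an absolute obligation of width $k-1$, lower or upper like $\varphi$.
\item[(b)] For a lane $p$, let $\tau_p(i,q)$ be the least cost of an inner thread from lane $p$ at the start of $J$ to lane $q$ at $i$, if there is one. At the start of $J$, only $p$ is defined, with value $0$. Whenever a full inner thread starts in $p$, add $\tau_p$ as a lower relative obligation of width $k$. Its least value is non-decreasing because costs are non-negative.
\item[(c)] If $\varphi$ is upper, add its restriction to the pairs $(i,q)$ that lie on full inner threads. Values do not decrease along these threads, so this is an upper relative obligation of width $k$.
\end{enumerate}
Let the colours record the lane of $\gamma$, the domain of each $\tau_p$, and the lanes from which the end of $J$ can be reached by inner moves. Take a walk $\omega_J$ of bounded size with precision $\eta/r$, and let $\omega$ be the concatenation over all pieces. By Lemma~\ref{lem:basic}(1), $\omega$ meets the obligations other than $\varphi$.

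Consider a full inner thread of $\omega_J$ from $p$ to $q$. By induction along its moves, using the colours, it stays in the domain of $\tau_p$. Each move costs at least as much for $\varphi$ as for $\tau_p$. So (b) gives
\begin{equation}\label{eq:piece}
\text{cost}\geq(1-\eta)\,\inn_J(p,q).
\end{equation}
Summing over the pieces proves (A2) for $\omega$ with precision $2\eta$. Moreover, such a thread has defect at most $\eta\Delta$. In the lower case this follows from \eqref{eq:piece} and $\inn_J(p,q)\geq\Delta$. In the upper case, the same induction run backwards shows that the thread stays in the domain of (c), which gives the bound.

Next consider any inner thread of $\omega_J$. If it avoids $\gamma$, its defect is at most $\eta$ by (a). Otherwise, at most four cuts split it into a part avoiding $\gamma$, a single move, a middle part with both ends on $\gamma$, a single move, and a part avoiding $\gamma$. Some of these may be absent. The middle part has $|\Delta|\leq\eta$, so in the lower case its defect is at most $\eta$. In the upper case, extend it along the lanes of $\gamma$ to a full inner thread of $\omega_J$. The extension has rise at most $\eta$, and hence cost at most $2\eta$. So the middle part has defect at most $3\eta$. In all cases the thread has defect at most $\eta+3\eta+\eta+4\eta=9\eta$.

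An inner thread of $\omega$ consists of at most two partial threads of pieces, together with consecutive full threads of pieces whose rises sum to at most $1$. Its defect is therefore at most $19\eta$. Lemma~\ref{lem:basic}(2) gives (A1) with precision $21\eta=\delta$.
\end{proof}

When no obligation is simple on a stretch, a thread that crosses it either passes through a low value or pays a large cost. In both cases its past matters little, which allows such stretches to be rearranged.

\begin{lemma}\label{lem:tame}
Every finite multiset $\rho$ of ranks is tame, with a bound computable from $n,\rho,c,\delta$.
\end{lemma}
\begin{proof}
We use induction on $\rho$, so Lemma~\ref{lem:simple} is available. Put $\eta=\delta/6$ and make the colouring $\eta$-fine for all absolute obligations. Let $a_0=a$. As long as possible, let $a_j>a_{j-1}$ be least such that no obligation is simple on $F_j=[a_{j-1},a_j]$. This yields $F_1,\ldots,F_N$. If $a_N<b$, some obligation is simple on $[a_N,b]$, and Lemma~\ref{lem:simple} gives a walk there with precision $\eta$. It remains to treat $[a_0,a_N]$, for $N\geq1$, with precision $5\eta$.

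For each relative obligation, $F_j$ contains a \emph{witness} position $u$ with $h(u)<\ell(a_j)$. Cut $F_j$ at these witnesses and at $a_j-1$. There are at most $|\rho|+2$ parts. By minimality of $a_j$, each part is a single step or has a simple obligation. Take walks of bounded size on the parts with precision $\eta/(|\rho|+2)$, and call their concatenation $\omega_j$. It meets all obligations on $F_j$ with precision $\eta$.

We choose where to cut by the shifting technique \cite{Baker}. For a relative obligation put $x_j=\ell(a_j)-\ell(a_{j-1})$ and $X=x_2+\cdots+x_N$. Let $L=\lceil(|\rho|+1)/\eta\rceil$. Averaging the sum of the quotients $x_{j+1}/X$ over the residues modulo $L$ yields a residue class $Z\subseteq\{1,\ldots,N-1\}$ such that
\begin{equation}\label{eq:shift}
\sum_{j\in Z}x_{j+1}\leq\eta X\qquad\text{for every relative obligation.}
\end{equation}
The positions $a_j$ with $j\in Z$ cut the interval into \emph{chunks}. The chunk $[a_i,a_j]$ has the walk $\omega_{i+1}\cdots\omega_j$, which is of bounded size since $j-i\leq L$.

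Keep the first and last chunks in place. Treat the middle chunks, if there are any, as steps and rearrange them by Lemma~\ref{lem:sum}. We use one function for each relative obligation:
\[
g([a_i,a_j])=\begin{cases}\ell(a_j)-\ell(a_{i+1})&\text{if it is lower,}\\ \ell(a_{j+1})-\ell(a_i)&\text{if it is upper.}\end{cases}
\]
Substituting the walks of the chunks gives a walk $\omega$ of bounded size. We check the obligations.

\emph{Absolute obligations.} By (A2), every full inner thread of any $\omega_j$ costs at least $2-\eta$. This proves (A2) for $\omega$. In the upper case there is no such thread, since (A1) bounds its cost by $1+\eta$. In the lower case, a thread containing one has negative defect. Every other inner thread of $\omega$ lies within two adjacent occurrences of walks $\omega_j$, and so has defect at most $3\eta$. Lemma~\ref{lem:basic}(2) gives (A1) with precision $5\eta$.

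\emph{Relative obligations.} If there is only one chunk, Lemma~\ref{lem:basic}(1) applies. Otherwise, consider a full thread of $\omega$ from value $\alpha$ to value $\beta$.

Suppose the obligation is lower. In a chunk $[a_i,a_j]$, the thread passes the witness of $F_{i+1}$ with a value below $\ell(a_{i+1})$, and it leaves the chunk with a value at least $\ell(a_j)$. Apply Lemma~\ref{lem:basic}(1) from the witness onwards, and in the first chunk also from $a_0$ onwards. With $\alpha'=\min(\alpha,\ell(a_1))$, the cost in the first, a middle, or the last chunk is at least $1-\eta$ times
\[
\ell(a_j)-\alpha',\qquad g([a_i,a_j]),\qquad \beta-\ell(a_{i+1}),
\]
respectively. These numbers are non-negative. Over the original chunks they sum to $\beta-\alpha'-\sum_{j\in Z}x_{j+1}$. Since $\beta-\alpha'\geq X$, inequality \eqref{eq:shift} and Lemma~\ref{lem:sum} show that the thread costs at least $(1-\eta)^3(\beta-\alpha')$. This suffices, because $\beta-\alpha'\geq\max(\beta-\alpha,0)$.

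Suppose the obligation is upper. As $h$ is non-decreasing, the witnesses give $h(a_j)<\ell(a_{j+1})$ for $j<N$. So the cost in the first, a middle, or the last chunk is at most $1+\eta$ times
\[
\ell(a_{j+1})-\alpha,\qquad g([a_i,a_j]),\qquad\beta-\ell(a_i),
\]
respectively. Over the original chunks these sum to $\beta-\alpha+\sum_{j\in Z}x_{j+1}$, and $\beta-\alpha\geq X$. Hence the thread costs at most $(1+\eta)^2(\beta-\alpha)$.

Finally, each bound in this proof and the previous one is computed from finitely many bounds for smaller multisets, at computable arguments. This recursion terminates because the order is well-founded.
\end{proof}

\begin{theorem}[Relevant Sequences]\label{thm:size}
From $n$ and a rational $\lambda>1$ one can compute a number $B$ with the following property. For every non-empty sequence $M_1\cdots M_m$ of weight matrices on $n$ lanes, there is a word $i_1\cdots i_r$ over $\{1,\ldots,m\}$ of size at most $B$ such that $\min(M_{i_1}\cdots M_{i_r})$ is $\lambda$-close to $\min(M_1\cdots M_m)$, and likewise for $\max$.
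\end{theorem}
\begin{proof}
We work on $[0,m]$. For all $p,q$, let the colours record the lanes reachable from $p$ at position $0$, and the lanes from which $q$ at position $m$ is reachable.

Let $p,q$ be joined by a run. On the pairs $(i,q')$ that lie on such runs, let $\varphi^-$ and $\varphi^+$ be the least and greatest weight from $(0,p)$ to $(i,q')$. The least value of $\varphi^-$ is non-decreasing, as one sees by passing to an optimal predecessor. The potential $\varphi^+$ does not decrease along runs from $p$ to $q$. So we may take $\varphi^-$ as a lower and $\varphi^+$ as an upper relative obligation of width $n$. Also fix a lightest and a heaviest run from $p$ to $q$, and let the colours record their lanes. Take the prefix weights of the lightest run as an upper relative obligation of width $1$, and those of the heaviest run as a lower one.

Apply Lemma~\ref{lem:tame} to these at most $4n^2$ obligations, with $\delta=1-1/\lambda$. By the colours, a run of the resulting word from $p$ to $q$ uses only pairs that lie on original runs from $p$ to $q$. Each entry it uses is at least the cost of the corresponding move for $\varphi^-$, and at most the increase of $\varphi^+$. Its weight thus lies between $1-\delta$ times the original minimum and $1+\delta$ times the original maximum. Conversely, the recorded lanes give one run of weight at most $1+\delta$ times the minimum, and one of weight at least $1-\delta$ times the maximum. As $1+\delta\leq\lambda$, the claim follows.
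\end{proof}

\section{Weighted Trace Distance for Parametric WKSs}\label{sec:par}
For states $s,t$ of a PWKS, the three problems of \cite{FLM} become the following.
\begin{enumerate}
\item Decide whether some valuation has $D_v(s,t)\leq\veps$.
\item Describe the set of these valuations.
\item Find a valuation that makes $D_v(s,t)$ as small as possible.
\end{enumerate}
We solve them up to an arbitrary margin by expressing violations in the theory of the reals. The first task is to replace integer exponents by real ones. A weight matrix is represented by its domain and its entries.

\begin{lemma}\label{lem:real}
Given $n$, $B$ and a rational $\lambda>1$, there is a definable relation that assigns to weight matrices $M_1,\ldots,M_B$ a set $T(M_1,\ldots,M_B)$ of pairs of weight matrices such that:
\begin{enumerate}
\item the set contains $(\min(u),\max(u))$ for every word $u$ of size at most $B$ over $M_1,\ldots,M_B$;
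\item each pair in the set is componentwise $\lambda$-close to $(\min(u),\max(u))$ for some non-empty word $u$ over $M_1,\ldots,M_B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=n!$ and $c=n(n+1)+nL$. We claim that for integers $r\geq c$ and $z\geq0$,
\begin{equation}\label{eq:power}
\min(M^{r+Lz})(p,q)=\min_{P,C}\Bigl(w(P)+\frac{zL}{|C|}\,w(C)\Bigr),
\end{equation}
and likewise for $\max$. Here $P$ ranges over the runs of $M^r$ from $p$ to $q$, $C$ ranges over the simple cycles that meet $P$, and $w$ denotes weight.

Each term on the right is the weight of a run. Conversely, take a run of length at least $c$ and mark its first visit to each lane. While its length is at least $n(n+1)$, it has $n+1$ consecutive unmarked nodes. So a simple cycle can be deleted without changing the set of visited lanes. The deleted cycles have total length above $nL$, so for some $l\leq n$ at least $L/l$ of them have length $l$. Put back all cycles except $L/l$ of these. This shortens the run by exactly $L$. Doing so $z$ times, and comparing with the removed cycle of least or greatest mean weight, proves the claim.

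There are finitely many expressions of size at most $B$ if exponents are ignored. Choose an integer $N\geq1$ with $(1+1/N)^B\leq\lambda$. For each power, either choose an exponent below $c+LN$, or choose $r\in[c,c+L)$ and a real $z\geq N$ and evaluate the power by \eqref{eq:power}. Let $T$ consist of the pairs obtained by evaluating with $\min$ and with $\max$, using the same choices. This set is definable and satisfies (1).

The operations are monotone and homogeneous in the matrix entries, and the domains do not depend on $z$. Rounding every $z$ down thus changes the result by a factor of at most $(1+1/N)^B$. This proves (2).
\end{proof}

We now return to the PWKS. Add states $s_0,t_0$ with a common fresh label, and transitions $s_0\to_0s$ and $t_0\to_0t$. Then $D_v(s_0,t_0)=D_v(s,t)$, and we consider violations for $s_0,t_0$. A \emph{block} from $q$ to $q'$ is a non-empty path whose states after the first all have the label $\lab(q')\neq\lab(q)$. Paths from $s_0$ and $t_0$ split uniquely into blocks. Let $W(q,q')$ be the set of weights of such blocks under $v$. It has finitely many elements below any bound.

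The blocks form a regular language of transitions. By Parikh's theorem \cite{Parikh}, their vectors of transition counts form an effectively semilinear set. So $W(q,q')$ is a finite union of sets $\{b_0+\sum_jz_jb_j\mid z_j\in\mathbb N\}$, where each $b_j$ is a non-negative affine function of $v$. Given $\lambda>1$, choose an integer $N$ with $1+1/N\leq\lambda$, and let each $z_j$ range over $\{0,\ldots,N\}\cup[N,\infty)$ instead. The resulting set $\widehat W(q,q')\supseteq W(q,q')$ is definable from $v$. For each of its elements $\hat w$ there is $w\in W(q,q')$ with $w\leq\hat w\leq\lambda w$.

To certify a violation, we sort the paths from $t_0$ into those that are too light and those that are too heavy. We use finitely many tags for this, with $\top$ indicating ``too heavy''.

\begin{definition}[Certificate]
Fix $v$, $\lambda$ and an integer $K$, and let $Q=S\times\{1,\ldots,K,\top\}$. A \emph{letter} consists of states $s',s''$, a number $x\in\widehat W(s',s'')$, and weight matrices $\Lo,\Hi$ on $Q$. The matrix $\Hi$ is defined only between lanes not tagged $\top$. For every lane $(q,C)$, every $q'$ with $\lab(q')=\lab(s'')$ and every $w\in\widehat W(q,q')$, there must be a tag $C'$ such that the entry $e=((q,C),(q',C'))$ satisfies
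\begin{equation}\label{eq:cover}
\Lo(e)\leq w\qquad\text{and}\qquad\bigl(C'=\top\ \text{ or }\ w\leq\Hi(e)\bigr).
\end{equation}
An inequality with an undefined entry is false. We view a letter as one block-diagonal weight matrix with three components: the matrix on $S$ whose only entry is $x$ at $(s',s'')$, then $\Lo$, and then $\Hi$.

A non-empty word $u$ of letters \emph{refutes} $\veps$ if its first component has a run from $s_0$, of weight $x$ say, and for some tag $C_0$:
\begin{itemize}
\item every $\Lo$-run from $(t_0,C_0)$ to a lane tagged $\top$ weighs more than $(1+\veps)x$;
\item every $\Hi$-run from $(t_0,C_0)$ weighs less than $(1-\veps)x$.
\end{itemize}
\end{definition}

Being a letter is definable from $v$. Refutation is a definable condition on the pair $(\min(u),\max(u))$, where we read $x$ from the first matrix. We apply the same condition to arbitrary pairs of matrices.

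\begin{theorem}[Computability]\label{thm:main}
Given states $s,t$ of a PWKS and rationals $\veps\geq0$ and $\delta>0$, one can compute a semialgebraic set $V$ of valuations with
\[
\{v\mid D_v(s,t)\leq\veps\}\ \subseteq\ V\ \subseteq\ \{v\mid D_v(s,t)\leq\veps+\delta\}.
\]
\end{theorem}
\begin{proof}
Put $\veps_j=\veps+j\delta/3$ for $j=1,2,3$. Choose a rational $\lambda>1$ such that, for $j=2,3$, we have $\lambda^4(1+\veps_{j-1})\leq1+\veps_j$, and also $\lambda^4(1-\veps_j)\leq1-\veps_{j-1}$ if $\veps_j<1$. For $x,y\geq0$ this gives:
\begin{itemize}
\item[$(*)$] If $y>(1+\veps_j)x$ or $y<(1-\veps_j)x$, and $x$ and $y$ each change by a factor of at most $\lambda^2$, then the same inequality holds with $\veps_{j-1}$.
\end{itemize}
Let $K=\lceil(1+\veps_3)/(2\veps_3)\rceil+1$. Take $B$ from Theorem~\ref{thm:size} for the dimension of the letters, and $T$ from Lemma~\ref{lem:real}. Let $V$ be the set of those $v$ for which there are \emph{no} letters $M_1,\ldots,M_B$ such that some pair in $T(M_1,\ldots,M_B)$ refutes $\veps_2$. This set is definable.

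\emph{First inclusion.} Let $v\notin V$. By Lemma~\ref{lem:real}(2), the refuting pair is $\lambda$-close to the pair of a word $u$ of letters. Replace each number $x\in\widehat W(s',s'')$ in $u$ by a block whose weight is within a factor $\lambda$ of it. This gives a path $\pi$ from $s_0$.

Take any path from $t_0$ with the trace of $\pi$, and let $y$ be its weight. Starting from $C_0$, condition \eqref{eq:cover} assigns tags to the ends of its blocks. If the last tag is $\top$, we obtain a $\Lo$-run of weight at most $y$ that ends in $\top$. Otherwise no tag is $\top$, since $\top$ can only be followed by $\top$, and we obtain a $\Hi$-run of weight at least $y$. By $(*)$, $\pi$ is an $\veps_1$-violation. Hence $D_v(s,t)>\veps$.

\emph{Second inclusion.} Let $D_v(s,t)>\veps_3$. Take an $\veps_3$-violation of weight $x$, whose blocks have weights $x_1,\ldots,x_m$ and end in $s_1,\ldots,s_m$. Here $m\geq1$. Every path from $t_0$ with the same trace is \emph{light}, of weight below $(1-\veps_3)x$, or \emph{heavy}, of weight above $(1+\veps_3)x$.

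For $0\leq i\leq m$ and a state $q$, let $P(i,q)$ be the set of weights of paths from $t_0$ to $q$ with trace $\lab(s_0)\cdots\lab(s_i)$. Let $R(i,q)$ be the set of weights of sequences of $m-i$ blocks from $q$ with the remaining labels. Call $y,y'\in P(i,q)$ \emph{equivalent} if, for each $z\in R(i,q)$, the sums $y+z$ and $y'+z$ are both light or both heavy.

Any two weights with $|y-y'|\leq2\veps_3x$ are equivalent, and so are any two above $(1+\veps_3)x$. There are therefore at most $K$ classes, also when $x=0$. Tag with $\top$ the class, if any, all of whose sums are heavy, and number the other classes.

Let $\lab(q')=\lab(s_i)$. Adding $w\in W(q,q')$ maps each class of $P(i-1,q)$ into one class of $P(i,q')$, because $w+R(i,q')\subseteq R(i-1,q)$. It maps $\top$ into $\top$. For an entry $e=((q,C),(q',C'))$, consider the weights $w$ that map $C$ into $C'$. If there are any, let $\Lo_i(e)$ be the least of them. If moreover $C'\neq\top$, they are all below $x$, and we let $\Hi_i(e)$ be $\lambda$ times the greatest. From lanes that name no class at position $i-1$, let $\Lo_i$ lead with weight $0$ to all lanes tagged $\top$. Then \eqref{eq:cover} holds, so $(s_{i-1},s_i,x_i,\Lo_i,\Hi_i)$ is a letter.

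Let $C_0$ be the tag of $0\in P(0,t_0)$, and consider the word of these $m$ letters. Along a run from $(t_0,C_0)$, the blocks that define its entries form a path from $t_0$, whose prefix weights lie in the classes named by the run. So a $\Lo$-run ending in $\top$ has the weight of a heavy path, and a $\Hi$-run has $\lambda$ times the weight of a light path. Theorem~\ref{thm:size} and $(*)$ now give a word of size at most $B$ over these letters that refutes $\veps_2$. It contains at most $B$ distinct letters. By Lemma~\ref{lem:real}(1), $v\notin V$.
\end{proof}

Theorem~\ref{thm:main} solves problem (2) up to the margin $\delta$, and testing $V$ for emptiness does the same for problem (1). By Example~\ref{ex:aut}, the margin cannot be dropped. Problem (3) follows by a search over $\veps$.

\begin{corollary}[Synthesis]
Given states $s,t$ of a PWKS and rationals $E,\delta>0$, let $D^*=\inf_vD_v(s,t)$. An algorithm either reports correctly that $D^*\geq E$, or returns a rational within $\delta$ of $D^*$ and a rational valuation $v$ with $D_v(s,t)\leq D^*+\delta$.
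\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with margin $\delta/3$ to $\veps=0,\delta/3,2\delta/3,\ldots$, up to the first value that is at least $E$. If all the sets are empty, then $D^*\geq E$. Otherwise let $\veps$ be the first value with a non-empty set, and compute an algebraic point $v$ in that set. Then
\[
\veps-\delta/3\leq D^*\leq D_v(s,t)\leq\veps+\delta/3.
\]
Replace the non-zero coordinates of $v$ by rationals within a factor $\mu>1$ of them. Every path weight changes by a factor of at most $\mu$, so the distance grows by at most $(\mu^2-1)(1+\veps+\delta/3)$. This is at most $\delta/3$ for $\mu$ close to $1$.
\end{proof}

In particular, the trace distance between two WKS states is a computable real whenever it is finite, by a single algorithm for all such systems.

\section{Weighted Trace Distance for WKSs with Two Weights}\label{sec:two}
Let transitions now carry pairs of natural numbers, such as time and energy. A matching path must lie within the allowed deviation in both coordinates, and $D(s,t)$ is defined as before.

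We show that a margin no longer helps. As in \cite{Ibarra,ABK}, the matching system searches for an error in an encoded computation. As in inapproximability proofs for probabilistic automata \cite{CL}, the computation is repeated to amplify errors. We need an encoding that remains correct when every comparison may be wrong by a constant factor.

A two-counter machine has instructions that increment a counter, decrement a positive counter, or test a counter for zero. It is undecidable whether it halts when started with both counters zero \cite{Minsky}. We may assume that its initial state is not halting. Fix a machine and an integer $C\geq2$, and put $H=C^6$.

\begin{definition}[Record]
A \emph{record} lists a positive integer $k$ and a sequence of $T\geq1$ instructions leading from the initial to the halting control state. It also lists positive integers $m_i,x_{i,1},x_{i,2}$ for $0\leq i\leq T$, placed between instructions $i$ and $i+1$. Each increment and decrement carries a non-empty list of positive integers. We require $x_{0,1}=x_{0,2}=1$, and $x_{i-1,j}=1$ if instruction $i$ tests counter $j$ for zero. Numbers are written in unary with separators, so the records form a regular language.

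The \emph{checks} of a record are the following inequalities $X\leq Y$, where an equation counts as two checks.
\begin{itemize}
\item $Hm_{i-1}\leq m_i$ for $1\leq i\leq T$, and $m_T\leq k$.
\item $x_{i,j}=x_{i-1,j}$ if instruction $i$ does not change counter $j$.
\item If instruction $i$ increments counter $j$: its list has $k$ entries, each entry equals $x_{i-1,j}$, and the entries sum to $x_{i,j}$. For a decrement, $x_{i-1,j}$ and $x_{i,j}$ are exchanged.
\end{itemize}
A check \emph{fails badly} if $X>CY$.
\end{definition}

\begin{lemma}\label{lem:record}
If the machine halts, some record passes all its checks. If it does not halt, every record has a check that fails badly.
\end{lemma}
\begin{proof}
For a sequence of instructions, let $n_{i,j}$ be the number of increments minus the number of decrements of counter $j$ among the first $i$. For a halting computation, take $m_i=H^i$, $k=H^T$ and $x_{i,j}=k^{n_{i,j}}$, with the lists prescribed by the checks.

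Conversely, suppose that no check of a record fails badly. Then $m_i\geq C^5m_{i-1}$, so $k\geq C^{5T-1}>C^{3T}$. Each quotient $x_{i,j}/x_{i-1,j}$ is within a factor $C^3$ of $k^{n_{i,j}-n_{i-1,j}}$. Hence
\[
k^{n_{i,j}-1}<x_{i,j}<k^{n_{i,j}+1}.
\]
Now $x_{i,j}\geq1$ implies $n_{i,j}\geq0$, and $x_{i,j}=1$ implies $n_{i,j}=0$. So the instructions form a halting computation.
\end{proof}

\begin{theorem}[Inapproximability]\label{thm:two}
Fix $\veps\in[0,1)$. No algorithm, given states $s,t$ of a WKS with weights in $\mathbb N^2$, distinguishes $D(s,t)=0$ from $D(s,t)>\veps$.
\end{theorem}
\begin{proof}
Choose an integer $c$ with $(c-1)/(c+1)>\veps$, and let $C=2c$. We describe two automata and convert them as in Example~\ref{ex:aut}. Both read the words $u_1\#\cdots u_N\#$, where $N\geq1$ and each $u_i$ is a record. The automaton $\mathcal A$ gains $(c,1)$ at each $\#$, so its weight is $(cN,N)$. The automaton $\mathcal B$ chooses one of two modes.
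\begin{enumerate}
\item It selects one record. At each letter of that record it gains $(cj,j)$ for a freely chosen $j\in\{0,\ldots,H\}$.
\item In each record it either gains nothing, or selects one check $X\leq Y$ and gains $(X',Y)$ for a freely chosen integer $0\leq X'\leq X$. At each $\#$ it may gain $(0,1)$.
\end{enumerate}
A finite automaton can implement mode 2 by guessing the fields involved and counting their letters. Every check of a record $u$ has $Y\geq1$ and $X\leq H|u|$.

Suppose the machine does not halt. If $H|u_i|\geq N$ for some $i$, mode 1 attains $(cN,N)$. Otherwise, choose a badly failing check in each record. Each has $c<X<N$. Take the shortest initial sequence of these checks with $\sum X\geq cN$. Then $\sum X<(c+1)N\leq CN$, so $\sum Y<N$. Mode 2 can therefore attain exactly $(cN,N)$. Thus $D(s,t)=0$.

Suppose the machine halts. Let $u$ be a record that passes all its checks, and consider $(u\#)^N$. Mode 1 gains at most $H|u|$ in the second coordinate, so its deviation tends to $1$ as $N$ grows. In mode 2 the first coordinate is at most the second. A match with deviation $\veps'$ then requires $(1-\veps')c\leq1+\veps'$. Hence $D(s,t)\geq(c-1)/(c+1)>\veps$.
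\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
We have carried the relative matching of accumulated weights in \cite{FLM} over to finite executions. With one non-negative weight, the good valuations can be described, and nearly optimal ones found, up to any positive margin. The proof replaces the bound on the length of relevant sequences by a bound on their description, which holds for all valuations at once. Neither the margin nor the restriction to one weight can be removed.

Our bound comes from a recursion over multisets, and we claim no useful estimate of the running time. The complexity of approximating the trace distance is open. It is also open whether the approach extends to infinite executions, or to a single weight that may be negative.

\end{document}
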